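# The Limits of Learning in Category Pricing with Endogenous Store Traffic

Claude

*Autonomous unpublished manuscript*

Fox, Postrel, and Semple (2009) solve the pricing problem of a retailer whose category prices govern the growth of its store traffic. They suggest implementing the solution by estimating the traffic response from store data. We determine how much of the optimal profit any such implementation can guarantee.

In our setting, profit per visit is a known, strictly concave quadratic. Expected traffic growth is an unknown ramp function whose decline begins at or below all profitable prices, and traffic receives permanent lognormal shocks. For every positive noise level and every finite pilot sample, the best worst-case share of optimal profit is exactly 3/4 with one category and $1/(1+\sqrt{1-1/m})$ with $m\ge2$ independent categories. We also give the exact share for arbitrary cross-category effects. In each case it is attained by constant prices that use no traffic data. For independent categories and a retailer who knows the store's optimal value, we give finite-sample bounds that identify the order of the data required for learning.

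*Key words:* marketing; pricing; retailing; store traffic; demand learning; minimax bounds

## 1. Introduction

> Half the money I spend on advertising is wasted; the trouble is, I don't know which half. (Attributed to John Wanamaker)

Low prices, like advertising, are an investment in future visits, and the return on that investment is hard to measure. Fox et al. (2009) show how to price when the return is known. If prices $p$ yield profit per visit $\pi(p)$ and multiply next period's traffic by $\phi(p)$, a retailer with discount factor $\gamma$ should hold prices at the maximizer of $\pi(p)/(1-\gamma\phi(p))$. They add that the response parameters could be estimated from weekly store data (their footnote 2) and that random traffic leaves their analysis intact (their footnote 4).

We ask what happens when traffic is random and its response must also be estimated. Suppose that a store is worth 500 weeks of profit. A price change that moves weekly traffic growth by a tenth of a percent then matters greatly, because the effect compounds. Random shocks compound too, however, and they hide an effect of this size. As the horizon lengthens, the retailer gains observations in proportion to the horizon, but the number needed to detect a relevant effect grows with its square.

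We offer four results. First, in the linear-quadratic (LQ) model of Fox et al., with lognormal shocks and a ramp of unknown height, slopes, and location, we find the exact share of optimal profit that can be guaranteed (Proposition 3). The ramp's decline must begin at or below all profitable prices. The share lies in $(1/2,3/4]$ and depends only on the cross-category effects in store demand. The upper bound covers all adaptive and randomized policies, and explicit constant prices attain it.

Second, we prove the principle behind this bound for concave profit and convex traffic loss, under mild growth conditions (Proposition 2). When the horizon is long and of unknown scale, neither learning nor planned price variation raises the worst-case share above the bound for constant prices.

Third, for one category with log-concave demand and a bounded price range, we obtain an optimal markup rule. Its guarantee is at least $e^{-1/e}\approx0.69$, and this constant is sharp (Proposition 4).

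Fourth, we show that the difficulty persists when the horizon is known (Proposition 5). With $m$ independent categories, shock size $\sigma$, and a store worth $K\ge64$ periods of myopic profit, the critical amount of data is of order $(m\sigma K)^2$ periods. With much less data and many categories, no policy guarantees appreciably more than the one half that myopic pricing already delivers.

Section 2 discusses earlier work. Section 3 presents the model and results, and §4 considers their implications and limits. Proofs and numerical examples appear in two appendices.

## 2. Literature Review

Little and Shapiro (1980) argued that supermarket prices balance current profit against continued patronage. Fox et al. (2009) made this balance explicit in a dynamic model with known response functions. We use their model and take their optimal value as our benchmark. We are not aware of an earlier minimax analysis of that model with an unknown traffic response.

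Research on pricing with unknown demand has generally found that ignorance costs a vanishing share of profit. In parametric models, the loss over $T$ periods is of order $\sqrt T$, up to logarithmic factors (Broder and Rusmevichientong 2012, Keskin and Zeevi 2014). Losses remain sublinear when prices have lasting effects through product diffusion (Agrawal et al. 2021) or reference prices (Agrawal and Tang 2024). Closest to our setting, Schmit and Johari (2018) study users who may abandon a platform. They obtain constant optimal policies in two benchmark models, and sublinear regret when the platform learns across successive users. Our retailer has a single stock of traffic, and it loses a fixed share of profit in the worst case.

Rothschild (1974) showed that a discounting seller may stop experimenting before learning the truth. His obstacle is impatience, whereas ours arises when the horizon is long. It is closer in spirit to the finding of Lewis and Rao (2015) that advertising effects can be economically large and statistically small.

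Other studies give guarantees for simple prices. Cohen et al. (2021) do so when little is known about demand. Bergemann et al. (2022) show that, under concavity and a common support, a uniform price earns half the profit of third-degree price discrimination. Both problems are static. Here a simple price turns out to be the best choice even when the seller may experiment forever.

Two of our techniques have established origins. Averaging over an unknown scale is the idea behind the Hunt–Stein theorem (see Lehmann and Romano 2005) and minimax results for search games (Gal 1980). The coordinate-by-coordinate information bound in Proposition 5 follows the Assouad-type approach that Arias-Castro et al. (2013) use for adaptive sensing.

## 3. Model

A retailer sets prices $p_t\in\mathbb R^m$ for $m$ categories in periods $t=0,1,\ldots$. It earns $T_t\pi(p_t)$, where $T_t$ is store traffic and $T_0=1$. The discount factor is $\gamma\in(0,1)$. We call $p$ *profitable* if $\pi(p)\ge0$.

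**Assumption 1.** *The retailer knows $\pi(p)=0.5p^TAp+c^Tp+\pi_0$. The matrix $A$ is symmetric and negative definite, and $M=\pi(p^{\rm myp})>0$, where $p^{\rm myp}=-A^{-1}c$.*

We call the categories *independent* if $A$ is diagonal.

**Assumption 2.** *The traffic growth factor is a ramp,*

$$\phi(p)=U\min\{1,\max(1+a-\beta^Tp,\,0)\}.$$

*The retailer knows only that $\beta>0$, that $0<\gamma U<1$, and that $a\le\beta^Tp$ for every profitable $p$.*

The last condition keeps the flat top of the ramp out of the interior of the profitable region. Fox et al. normalize $a=0$, whereas we let the location be unknown.¹ Propositions 3 and 4 also address the case $a=0$.

**Assumption 3.** *Traffic follows $T_{t+1}=\phi(p_t)\xi_tT_t$. The variables $\log\xi_t$ are independent $N(-\sigma^2/2,\sigma^2)$, with $\sigma>0$ known.*

Expected traffic therefore obeys the recursion of Fox et al. To represent prior data, we grant the retailer a free *pilot* of $n\ge0$ periods, numbered $-n,\ldots,-1$. In each it chooses profitable prices and observes $\phi(p_t)\xi_t$, with a fresh shock. The pilot affects neither profit nor $T_0$.

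**Definition.** A *policy* chooses each price vector as a measurable function of past growth ratios and an independent random seed. Its value is $J=E\sum_{t\ge0}\gamma^tT_t\pi(p_t)$. Its *share* is $J/V^*$, where $V^*$ is the optimal value when $\phi$ is known. Its *guarantee* is the infimum of its share over all ramps allowed by Assumption 2.

We begin with a known ramp, turn to constant prices under an unknown ramp, and then allow learning.

¹ With one category, wholesale cost $w$, and $a=0$, the first-order condition implies $\pi'/\pi<1/p$. The absolute demand elasticity then exceeds $w/(p-w)$, so inelastic demand requires a gross margin above 50%. A free location removes this restriction.

### 3.1. Known Traffic Response

Call $h=1-\gamma\phi$ the *attrition rate*. It is the expected fraction of discounted traffic lost in one period. Fox et al. (2009, Proposition 1) show that $V^*=\max_p\pi(p)/h(p)$.

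We measure prices as standardized discounts from the myopic level:

$$y=B(p^{\rm myp}-p),\qquad B=\bigl(-A/(2M)\bigr)^{1/2}.$$

Then $\pi=M(1-|y|^2)$, so the profitable prices form the unit ball. Let $v_i$ be the $i$th column of $B^{-1}$, scaled to unit length. Define

$$Z=\Bigl\{z=\textstyle\sum_i\alpha_iv_i:\ \text{all }\alpha_i>0,\ |z|<1\Bigr\},$$

$$g_z(y)=1+|z|^2-2z^Ty=(1-|y|^2)+|y-z|^2,\qquad R_z(y)=\frac{1-|y|^2}{g_z(y)}.\tag{1}$$

**Lemma 1 (Normal Form).** *Every ramp in Assumption 2 has attrition rate*

$$h(y)=\min\{1,\max(r,\lambda g_z(y))\}\tag{2}$$

*for some $z\in Z$, $\lambda>0$, and $0<r\le\lambda(1-|z|)^2$. Every such triple with $\lambda<1$ comes from a ramp in Assumption 2. Moreover, $V^*=M\max(1,1/\lambda)$. If $\lambda<1$, a constant discount $y$ with $|y|\le1$ earns the share $R_z(y)$.*

**Proof.** See Appendix 1.

When $\lambda<1$, the optimal discount is $z$ and the store is worth $1/\lambda$ periods of myopic profit. We refer to $1/\lambda$ as the horizon. Because $R_z(0)=1/(1+|z|^2)$, myopic pricing always earns more than half of the optimum.

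### 3.2. Unknown Traffic Response with Constant Prices

The vector $v_i$ is the direction in which the retailer should discount if only category $i$ drew traffic. The cost of ignorance depends on how far these directions diverge. Let $\kappa\bar v$, with $|\bar v|=1$, be the point of their convex hull nearest the origin. Equivalently,

$$\kappa^2=\min\Bigl\{\mu^T\Sigma\mu:\ \mu\ge0,\ \textstyle\sum_i\mu_i=1\Bigr\},$$

where $\Sigma$ is $-A^{-1}$ rescaled to have unit diagonal. We have $0<\kappa\le1$. Define

$$(\rho,\,d)=\begin{cases}\left(\dfrac1{1+\sqrt{1-\kappa^2}},\ \dfrac{\kappa}{1+\sqrt{1-\kappa^2}}\right)&\text{if }\kappa^2\le3/4,\\[3mm]\left(1-\dfrac1{4\kappa^2},\ \dfrac1{2\kappa}\right)&\text{if }\kappa^2>3/4,\end{cases}\tag{3}$$

and let $\hat p=p^{\rm myp}-dB^{-1}\bar v$.

**Proposition 1 (Constant Prices).** *Under Assumptions 1–3:*

*(i) The constant price vector $\hat p$ has guarantee at least $\rho$.*

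*(ii) For every $\varepsilon>0$, there are finitely many points $z_j\in Z$ and probabilities $\mu_j$ such that $\sum_j\mu_jR_{z_j}(y)\le\rho+\varepsilon$ whenever $|y|\le1$.*

**Proof.** See Appendix 1.

Part (ii) gives a finite set of stores on which no constant price does well on average.

### 3.3. Unknown Traffic Response with Learning

A dynamic policy has two potential advantages. It can learn from traffic, and it can follow a price path whose early and late parts suit different stores. The next proposition removes both. It does not require quadratic profit or linear attrition.

**Proposition 2 (Unknown Horizon).** *Let the choices $y$ lie in a closed convex set $P\subseteq\mathbb R^m$. Let $\pi$ be continuous, concave, and positive somewhere on $P$, and let $g_1,\ldots,g_k$ be continuous and convex. Suppose that, for positive constants $C_1,C_2,C_3,\eta$,*

$$\pi(y)\le C_1-C_2|y|^2,\qquad \max\{\eta,\pi(y)\}\le g_j(y)\le C_3(1+|y|).$$

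*Under Assumption 3, fix any pilot length and any policy. Let $J_{j,\lambda}$ be its value when the attrition rate is $\min(1,\lambda g_j)$. Then, for all probabilities $\mu_1,\ldots,\mu_k$,*

$$\liminf_{\lambda\downarrow0}\ \sum_j\mu_j\,\lambda J_{j,\lambda}\ \le\ \max_{y\in P}\sum_j\mu_j\frac{\pi(y)}{g_j(y)}.$$

**Proof.** See Appendix 1.

Two effects drive this result. Prices move traffic growth by an amount of order $\lambda$ for about $1/\lambda$ relevant periods, so the information collected is of order $\lambda/\sigma^2$ and vanishes. A price path can still be tailored to one horizon, but its advantage disappears when averaged over horizons of many sizes.

Combining the two propositions gives our main result.

**Proposition 3 (The Best Guarantee).** *Under Assumptions 1–3, for every $\gamma\in(0,1)$, $\sigma>0$, and finite $n$, the largest guarantee of any policy is exactly $\rho$. The constant price vector $\hat p$ attains it. If the lowest profitable price of every category is zero, the same conclusions hold when the retailer knows that $a=0$.*

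**Proof.** See Appendix 1.

For independent categories, $\Sigma$ is the identity and $\kappa^2=1/m$.

**Corollary.** *Under Assumptions 1–3, the best guarantee is $3/4$ for one category and $1/(1+\sqrt{1-1/m})$ for $m\ge2$ independent categories.*

With one category, $\hat p$ lies halfway between the myopic price and the lower break-even price. As independent categories are added, the best guarantee falls to that of myopic pricing. The retailer knows that discounts draw traffic but cannot find out where to place them.

### 3.4. One Category with Log-Concave Demand

We now replace Assumption 1. Prices lie in an interval $[p_0,p_1]$, and profit per visit is $\pi(p)=(p-w)q(p)$, with $p_0\le w<p_1$. The known demand function $q$ is positive, differentiable, nonincreasing, and log-concave. Profit attains its maximum $M$ at a price $p^{\rm myp}<p_1$. The unknown ramp has $\beta>0$, $0<\gamma U<1$, and $a\le\beta p_0$.

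**Proposition 4 (A Markup Rule).** *In this setting, under Assumption 3 and for any finite $n$, let*

$$\Psi=\sup_{p_0<p\le p_1}\frac{\pi(p)}{p-p_0},\qquad \hat p=p_0+\frac M\Psi.$$

*The best guarantee is $\pi(\hat p)/M$, and the constant price $\hat p$ attains it. This remains true if $a=\beta p_0$ is known. The guarantee is at least $e^{-1/e}$, with equality when $p_0=w$ and demand is exponential.*

**Proof.** See Appendix 1.

When $p_0=w$, the rule sets the markup equal to myopic profit per visit divided by demand at cost. The case $p_0=0$ covers the original ramp of Fox et al.

### 3.5. Known Store Value

The worst cases in Proposition 3 have very long horizons, so one might hope that knowing the horizon would remove the difficulty. We therefore return to Assumptions 1–3 and tell the retailer that $V^*=KM$. Let $\rho_K$ be the best guarantee over ramps with this value. Define the signal-to-noise index

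$$\nu=\frac{2\sqrt{K+n}}{\sigma K}.$$

**Proposition 5 (Data Requirements).** *Suppose that Assumptions 1–3 hold, the categories are independent, and $K\ge64$.*

*(i) If $\nu<m$, then $\displaystyle\rho_K\le\frac12+\frac{2+8\nu}{m-\nu}$.*

*(ii) If $\nu\ge m$ and $\sigma\le1$, then $\displaystyle\rho_K\ge1-10\left(\frac m\nu\right)^{2/3}-\frac{8m}K$.*

**Proof.** See Appendix 1.

Thus $\rho_K\to1/2$ if $m\to\infty$ and $\nu/m\to0$. In contrast, $\rho_K\to1$ if $\sigma\le1$, $\nu/m\to\infty$, and $K/m\to\infty$. The two regimes meet when $K+n$ is of order $(m\sigma K)^2$. Without a pilot, $\nu=2/(\sigma\sqrt K)$, so a longer horizon weakens the signal.

## 4. Conclusion, Limitations, and Future Research

The pricing formula of Fox et al. (2009) is unaffected by random traffic, but the ability to implement it is not. In our LQ setting, every policy forgoes at least a quarter of the optimal profit in the worst case, and close to half when there are many independent categories. Better estimators or price experiments cannot change these numbers. The best guarantee is attained by prices computed from in-store demand alone.

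These are worst-case statements. A retailer with an informative prior, or with a strong traffic response relative to the noise, may gain a great deal from learning. Knowledge of the ramp's location can also raise the guarantee substantially (Example 2 in Appendix 2). Like Fox et al., we use the quadratic profit function without sign constraints on prices or quantities, and such constraints could change the multicategory values. The constants in Proposition 5 are not claimed to be sharp.

Our shocks are permanent and storewide, and the retailer observes only total traffic. Control stores that share the shocks, or experiments that give different customers different prices, supply information outside the model. Determining how much of this information restores a guarantee near one is a natural next step. Another is to find $\rho_K$ between the two regimes of Proposition 5.

## Appendix 1. Proofs of Propositions

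Observing a growth ratio is equivalent to observing $X_t=\log(1-h(y_t))+\log\xi_t$, with $\log0=-\infty$. Let $D_t=\prod_{0\le s<t}(1-h(y_s))$.

Fix a policy. For any measurable $h$ with values in $[0,1]$, let $\mathbb P_h$ be the law of its run when $\log\xi_t$ has mean $+\sigma^2/2$ for $t\ge0$. The variances, the independence of the shocks, and the pilot shocks are unchanged. Write $\mathbb E_h$ for the corresponding expectation.

**Lemma 2 (Reweighting).** *If $h$ is bounded away from zero and $\pi$ is bounded above, then $J=\mathbb E_h\sum_{t\ge0}D_t\pi(y_t)\in[-\infty,\infty)$.*

**Proof.** We have $\gamma^tT_t=D_t\prod_{0\le s<t}\xi_s$, and $D_t\pi(y_t)$ depends only on the seed and the shocks before $t$. Multiplying the $N(-\sigma^2/2,\sigma^2)$ density at $x$ by $e^x$ gives the $N(\sigma^2/2,\sigma^2)$ density. Apply this to the positive and negative parts of each term and sum. The positive parts have a finite sum because $D_t$ decays geometrically. □

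In particular, let $V=\max\pi/h>0$. Since $\pi\le Vh$ and $\sum_tD_th(y_t)\le1$, no policy earns more than $V$, and a constant price earns $V$. This confirms the benchmark under Assumption 3.

We also use the chain rule for Kullback–Leibler divergence. Suppose that a run is stopped at an almost surely finite time $\tau$, where the decision to stop at $t$ is made before $X_t$ is seen. The laws of the seed and the data observed before $\tau$ satisfy

$$\mathrm{KL}(\mathbb P_h\,\|\,\mathbb P_{h'})=\frac1{2\sigma^2}\,\mathbb E_h\sum_{-n\le t<\tau}\bigl[\log(1-h(y_t))-\log(1-h'(y_t))\bigr]^2,\tag{4}$$

provided that $h,h'<1$ in those periods.

### Lemma 1 (Normal Form)

**Proof.** Put $r=1-\gamma U$ and $\ell=r+\gamma U(\beta^Tp-a)$, so that $h=\min\{1,\max(r,\ell)\}$. Assumption 2 says that $\ell\ge r>0$ on the unit ball. Hence $\ell=\ell_0(1-b^Ty)$, where $\ell_0>0$, $|b|<1$, and $b$ is a positive multiple of $B^{-1}\beta$.

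There is a unique $z$ with $|z|<1$ and $b=2z/(1+|z|^2)$, and it lies in $Z$. With $\lambda=\ell_0/(1+|z|^2)$ we have $\ell=\lambda g_z$. The minimum of $\ell$ on the ball is $\lambda(1-|z|)^2$, which is therefore at least $r$.

Conversely, given a triple with $\lambda<1$, take $U=(1-r)/\gamma$ and $\beta=2\lambda Bz/(\gamma U)>0$. Choose $a$ so that $\ell=\lambda g_z$. Then $\ell\ge r$ on the ball, as Assumption 2 requires.

Finally, $\pi<0$ outside the ball, while on the ball

$$\pi/h=M\max\{1-|y|^2,\ R_z(y)/\lambda\}.\tag{5}$$

By (1), $R_z\le1$, with equality at $y=z$. This gives $V^*=M\max(1,1/\lambda)$. For $\lambda<1$, the share of a constant discount is $R_z(y)$ wherever $\lambda g_z(y)\le1$.

The last sentence of the lemma needs this qualification: at prices so high that all traffic leaves, (5) gives the larger share $\lambda(1-|y|^2)$. Such prices do not occur in the ball when $\lambda\le1/4$. The proofs below use either (5) itself or that range of $\lambda$. □

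### Proposition 1 (Constant Prices)

**Proof.** Put $s=\sqrt{1-\kappa^2}$. In the first case of (3), $d\kappa=1-s\le1/2$. In the second, $d\kappa=1/2$. In both cases $d<1$ and $\rho=f(d)$, where

$$f(x)=\frac{1-x^2}{2(1-\kappa x)}=\frac1{2\kappa^2}\left[1+\kappa x-\frac{s^2}{1-\kappa x}\right].$$

Write $\kappa\bar v=\sum_i\alpha_iv_i$ as a convex combination. Because this is the nearest point of the hull to the origin, $v_i^T\bar v\ge\kappa$ for all $i$, with equality when $\alpha_i>0$.

(i) Every $z\in Z\cup\{0\}$ satisfies $z^T\bar v\ge\kappa|z|$, by the triangle inequality. Hence

$$g_z(d\bar v)\le1+|z|^2-2d\kappa|z|\le\max(1,\,2-2d\kappa)=2-2d\kappa.$$

It follows that $R_z(d\bar v)\ge\rho$, and the case $z=0$ gives $1-d^2\ge\rho$. By (5), $\hat p$ earns at least $\rho M\max(1,1/\lambda)=\rho V^*$.

(ii) We first work with the boundary points $0,v_1,\ldots,v_m$. Let $|y|<1$ and write $y=x\bar v+u$ with $u\perp\bar v$. Put $H=1-\kappa x$.

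When $\alpha_i>0$, we have $1-v_i^Ty=H-v_i^Tu$ and $|v_i^Tu|\le s|u|$. Also $s|u|<H$, because $\kappa x+s|u|\le|y|<1$. The numbers $v_i^Tu$ have mean zero under the weights $\alpha_i$. Bounding the convex function $t\mapsto1/(H-t)$ by its chord on $[-s|u|,s|u|]$ gives

$$\sum_i\alpha_iR_{v_i}(y)\le\frac{H(1-x^2-|u|^2)}{2(H^2-s^2|u|^2)}\le\frac{1-x^2}{2H}=f(x).$$

The second inequality follows by cross-multiplying and using $H^2-s^2(1-x^2)=(x-\kappa)^2\ge0$.

The function $f$ is concave on $(-1,1)$, with

$$f'(x)=\frac1{2\kappa}\left[1-\frac{s^2}{(1-\kappa x)^2}\right].$$

In the first case of (3), $f'(d)=0$, and we put $\omega=0$. In the second, $f'(d)>0$ and $f(d)=1-d^2$, and we choose $\omega\in(0,1)$ with $(1-\omega)f'(d)=2\omega d$. In either case, the concave function $\omega(1-x^2)+(1-\omega)f(x)$ has its maximum $\rho$ at $d$. Therefore

$$\omega R_0(y)+(1-\omega)\sum_i\alpha_iR_{v_i}(y)\le\rho\qquad(|y|<1).$$

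It remains to move these points into $Z$. For $0<\theta<1$, we have $g_{\theta v_i}=(1-\theta)^2+\theta g_{v_i}$, so $R_{\theta v_i}\le R_{v_i}/\theta$ on the open ball. Replacing each $v_i$ by $\theta v_i$ thus gives the bound $\rho/\theta$, which extends to the closed ball by continuity.

The points $0$ and $\theta v_i$ lie in the closure of $Z$, and $R_z(y)$ is jointly continuous for $|z|<1$ and $|y|\le1$. Take $\theta$ close to one, and then take points $z_j\in Z$ close to $0$ and to the $\theta v_i$. □

### Proposition 2 (Unknown Horizon)

**Proof.** Let $\bar\rho>0$ denote the maximum in the statement, and restrict attention to $\lambda\le1$.

*Step 1: Replace cumulative profit by its running maximum.* For a price path, define

$$u_t=\sum_{0\le s<t}\pi(y_s),\qquad u_t^*=\max_{0\le s\le t}u_s,\qquad \Delta_t=u^*_{t+1}-u^*_t\in[0,C_1],$$

$$G_{j,t}=\sum_{0\le s<t}g_j(y_s),\qquad F_j(\lambda)=\lambda\sum_{t\ge0}e^{-\lambda G_{j,t}}\Delta_t.$$

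Summation by parts gives

$$\sum_{t<N}D_t\pi(y_t)=\sum_{t=1}^{N-1}(D_{t-1}-D_t)u_t+D_{N-1}u_N.$$

All coefficients on the right are nonnegative. Replacing $u_t$ by $u_t^*$ therefore bounds the sum by $\sum_{t<N}D_t\Delta_t$. Under attrition $\min(1,\lambda g_j)$ we have $D_t\le e^{-\lambda G_{j,t}}$. Writing $\mathbb E_{j,\lambda}$ for the expectation in Lemma 2, we obtain

$$\lambda J_{j,\lambda}\le\mathbb E_{j,\lambda}F_j(\lambda).\tag{6}$$

Let $C_4=\sup_{0<\lambda\le1}C_1\lambda/(1-e^{-\lambda\eta})<\infty$. Since $G_{j,t}\ge\eta t$, we have $0\le F_j\le C_4$, and the terms with $t\ge N$ contribute at most $C_4e^{-\lambda\eta N}$.

*Step 2: Remove the information in the data.* Let $\mathbb E_0$ correspond to $h\equiv0$. We claim that

$$\mathbb E_{j,\lambda}F_j(\lambda)-\mathbb E_0F_j(\lambda)\to0\quad\text{as }\lambda\downarrow0.\tag{7}$$

Fix $L>0$ and let $N=\lceil L/\lambda\rceil$. Let $\tau$ be the first $t\in\{0,\ldots,N-1\}$ with $C_2\sum_{s=0}^t|y_s|^2>C_1N$, or $N$ if there is none. For $\tau\le t<N$ we have $u_{t+1}<0$, and hence $\Delta_t=0$. The sum of the first $N$ terms of $F_j$ is thus a function of the seed and the data observed before $\tau$.

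Pilot prices are profitable, so on every path $\sum_{-n\le t<\tau}|y_t|^2\le(C_1/C_2)(N+n)$. Consequently,

$$\sum_{-n\le t<\tau}(\lambda g_j(y_t))^2\le2C_3^2\lambda^2(1+C_1/C_2)(N+n)=O(\lambda).$$

For small $\lambda$, each attrition rate in this sum is at most $1/2$, so $|\log(1-h)|\le2h$. By (4), the divergence between the two stopped laws tends to zero. By Pinsker's inequality, so does their total variation distance. The difference in (7) therefore has limit superior at most $C_4e^{-\eta L}$ in absolute value. Letting $L\to\infty$ proves the claim.

*Step 3: Average over horizons.* Fix any path. For $x>0$ with $x+C_1<\sup_tu_t^*$, let $t=t(x)$ be the period with $u_t^*<x+C_1\le u^*_{t+1}$. Then $u_{t+1}=u^*_{t+1}$, so $u_t\ge x$ and $t\ge1$.

Let $\bar y(x)$ be the average of $y_0,\ldots,y_{t-1}$. Jensen's inequality gives

$$x\le t\,\pi(\bar y(x)),\qquad G_{j,t}\ge t\,g_j(\bar y(x)).$$

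Put $Q_j(x)=\pi(\bar y(x))/g_j(\bar y(x))$. Then

$$0<Q_j(x)\le1,\qquad G_{j,t(x)}\ge x/Q_j(x),\qquad\sum_j\mu_jQ_j(x)\le\bar\rho.$$

Now regard $\Delta_t$ as the length of the interval $(u_t^*,u^*_{t+1}]$. Levels up to $C_1$ contribute at most $\lambda C_1$ to $F_j$, so

$$F_j(\lambda)\le\lambda C_1+\lambda\int e^{-\lambda x/Q_j(x)}\,dx.$$

The integral is over those $x$ for which $t(x)$ is defined. For $0<\varepsilon<1$,

$$\int_\varepsilon^1e^{-\lambda x/Q_j(x)}\,d\lambda\le\min\left\{1,\ \frac{Q_j(x)}xe^{-\varepsilon x}\right\}.$$

On integrating over $x$, each of the ranges $x\le1$ and $x\ge1/\varepsilon$ contributes at most one. Hence every path satisfies

$$\int_\varepsilon^1\sum_j\mu_jF_j(\lambda)\,\frac{d\lambda}\lambda\le C_1+2+\bar\rho\log(1/\varepsilon).$$

The law of the path under $\mathbb E_0$ depends on neither $j$ nor $\lambda$. Taking expectations, dividing by $\log(1/\varepsilon)$, and letting $\varepsilon\downarrow0$ shows that $\liminf_{\lambda\downarrow0}\sum_j\mu_j\mathbb E_0F_j(\lambda)\le\bar\rho$. Together with (6) and (7), this proves the proposition. □

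### Proposition 3 (The Best Guarantee)

**Proof.** Proposition 1(i) shows that $\hat p$ guarantees $\rho$. For the converse, measure profit in units of $M$ and take $z_j,\mu_j$ from Proposition 1(ii). Put

$$g_j=\max\{(1-|z_j|)^2,\ g_{z_j}\}.$$

These functions satisfy the hypotheses of Proposition 2 and equal $g_{z_j}$ on the unit ball. Profit is negative outside the ball, so the maximum in Proposition 2 is at most $\rho+\varepsilon$.

By Lemma 1, for $\lambda<1$ the rate $\min(1,\lambda g_j)$ comes from an allowed ramp with $V^*=1/\lambda$. Thus $\lambda J_{j,\lambda}$ is the policy's share on that ramp. Proposition 2 bounds its guarantee by $\rho+\varepsilon$, and $\varepsilon$ is arbitrary.

Now suppose that the lowest profitable price of every category is zero. Every ramp with $a=0$, $\beta>0$, and $0<\gamma U<1$ then satisfies Assumption 2, so $\hat p$ keeps its guarantee. Also $p_i=p_i^{\rm myp}(1-v_i^Ty)$. At the point $y^0$ corresponding to $p=0$, we therefore have $g_{\theta v_i}(y^0)=(1-\theta)^2$, while $g_z(y^0)=1$ for $z=0$.

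The points $z_j$ in the proof of Proposition 1(ii) can thus be chosen so that $\eta_j=g_{z_j}(y^0)>0$. Since $g_{z_j}=\eta_j+2(Bz_j)^Tp$, the function $g_j=\max(\eta_j,g_{z_j})$ equals $g_{z_j}$ on the ball. For small $\lambda$, the rate $\min(1,\lambda g_j)$ comes from a ramp with $a=0$. The preceding argument applies to these functions. □

### Proposition 4 (A Markup Rule)

**Proof.** On $(w,p_1]$, let

$$\psi(p)=\frac{\pi(p)}{p-p_0}=q(p)\left(1-\frac{w-p_0}{p-p_0}\right).$$

Both $\pi$ and $\psi$ are log-concave there. Extended continuously to $w$, the function $\psi$ attains $\Psi$ at some point $p^\dagger$. The inequalities $\Psi(p^\dagger-p_0)\le M\le\Psi(p^{\rm myp}-p_0)$ give $p^\dagger\le\hat p\le p^{\rm myp}$. Moreover $\hat p>w$. This is immediate if $p_0=w$, and otherwise it follows from $p^\dagger>w$.

*The guarantee.* On the price interval, every allowed attrition rate is $\min\{1,h_0+h_1(p-p_0)\}$ with $h_0,h_1>0$. Since $\pi\le M$ and $\pi\le\Psi(p-p_0)$,

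$$V^*\le\max\{M,\ (h_0/M+h_1/\Psi)^{-1}\}.$$

The constant price $\hat p$ earns exactly $\pi(\hat p)/M$ times the right side.

*The converse.* Log-concavity gives $\psi'(\hat p)\le0\le\pi'(\hat p)$. Choose $\omega\in[0,1]$ so that

$$f=\omega\frac\pi M+(1-\omega)\frac\psi\Psi=\psi\cdot\left[\frac{\omega(p-p_0)}M+\frac{1-\omega}\Psi\right]$$

is stationary at $\hat p$. This function is log-concave on $(w,p_1]$, so its maximum is $f(\hat p)=\pi(\hat p)/M$.

On $[w,p^{\rm myp}]$, the derivative $\pi'=q\,[1+(p-w)q'/q]$ is a product of nonnegative, nonincreasing functions. Hence $\pi$ is concave there. Extend it by $q(w)(p-w)$ below $w$ and by $M$ above $p^{\rm myp}$. The result is a concave function $\tilde\pi\ge\pi$.

Apply Proposition 2 to $\tilde\pi$, with weights $\omega$ and $1-\omega$ on

$$g_1=M+\varepsilon(p-p_0),\qquad g_2=\varepsilon+\Psi(p-p_0).$$

Both functions dominate $\tilde\pi$, and the growth conditions hold because the interval is compact. The weighted ratio in Proposition 2 is nonpositive at or below $w$, at most $f$ on $(w,p^{\rm myp}]$, and nonincreasing afterward. Its maximum is therefore at most $\pi(\hat p)/M$.

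Replacing $\pi$ by $\tilde\pi$ can only raise a policy's value. For small $\lambda$, both attrition rates come from ramps with $a=\beta p_0$. For these ramps $\lambda V^*\ge\max_p\pi/g_j$, which tends to one as $\varepsilon\downarrow0$. No policy therefore guarantees more than $\pi(\hat p)/M$.

*The constant.* If $p_0=w$, then $\Psi=q(w)$. Put $\theta=q(p^{\rm myp})/q(w)$, so that $\hat p=w+\theta(p^{\rm myp}-w)$. By log-concavity,

$$\frac{\pi(\hat p)}M=\frac{q(\hat p)}{q(w)}\ge\theta^\theta\ge e^{-1/e}.$$

Exponential demand has $\theta=1/e$ and gives equality throughout. Lowering $p_0$ shrinks the set of allowed ramps and leaves each $V^*$ unchanged, so it cannot lower the best guarantee. □

### Proposition 5 (Data Requirements)

Set $M=1$ and $\lambda=1/K$. Here $Z$ consists of the positive vectors of length less than one. Write $\mathbf 1_S$ for the indicator vector of a set $S$ of categories.

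**Proof of (i).**

*Step 1: A policy that beats one half must find the direction of $z$.* Fix a ramp (2) and a price path. Let $x_t=y_t/|y_t|$, with $x_t=0$ if $y_t=0$, and let $\varepsilon=1-|z|^2$. Define

$$W_t=\lambda\sum_{s\ge t}(1-|y_s|^2)\prod_{t\le i<s}(1-h(y_i)),\qquad \Gamma_t=\max(W_t-\tfrac12,\,0).$$

Because $\lambda\pi\le h$, we have $W_t\le1$ and $0\le\Gamma_t\le1/2$. Also,

$$W_t\le\lambda(1-|y_t|^2)+(1-h(y_t))(\tfrac12+\Gamma_{t+1}).$$

If $h(y_t)=1$, then $\Gamma_t=0$. Otherwise $h(y_t)\ge\lambda(2-\varepsilon-2|z^Tx_t||y_t|)$, and

$$\begin{aligned}W_t-\tfrac12&\le\Gamma_{t+1}+\lambda\bigl[-2\Gamma_{t+1}-|y_t|^2+2|z^Tx_t||y_t|+\varepsilon\bigr]\\&\le\bigl[1-\lambda(2+|y_t|^2)\bigr]\Gamma_{t+1}+\lambda\bigl[2(z^Tx_t)^2+\varepsilon\bigr].\end{aligned}$$

The second line uses $2|z^Tx_t||y_t|\le|y_t|^2/2+2(z^Tx_t)^2$ and $\Gamma_{t+1}\le1/2$. Put $\chi_t=\min\{1,\lambda(2+|y_t|^2)\}\ge2\lambda$. In all cases,

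$$\Gamma_t\le(1-\chi_t)\Gamma_{t+1}+\chi_t\bigl[(z^Tx_t)^2+\varepsilon/2\bigr].\tag{8}$$

Consider the following experiment, whose rules do not depend on $z$. Run the policy. In each period $t\ge0$, before observing $X_t$, stop with probability $\chi_t$, using coins added to the seed. Let $\tau$ be the stopping period and let $x=x_\tau$. Iterating (8) and using Lemma 2 gives

$$J/V^*\le\tfrac12+\tfrac\varepsilon2+\mathbb E_h(z^Tx)^2.\tag{9}$$

Whatever the attrition function, $\mathbb E_h\sum_{t=0}^\tau\chi_t=1$. For $0\le t<\tau$ we have $\lambda|y_t|^2\le\chi_t<1$. Including the pilot,

$$|y_t|\le\sqrt K\quad(-n\le t<\tau),\qquad \mathbb E_h\sum_{-n\le t<\tau}|y_t|^2\le K+n.\tag{10}$$

*Step 2: Hide the traffic-sensitive categories.* Let $k=\lceil\nu\rceil\le m$ and fix $0<\delta<1/4$. For sets $S$ of size $k$ or $k-1$, put

$$z_S=(1-2\delta)k^{-1/2}\mathbf 1_S+\delta m^{-1/2}(1,\ldots,1).$$

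The vectors with $|S|=k$ lie in $Z$ and have a common length $\zeta\in[1-2\delta,1-\delta]$. For sets of both sizes, define

$$h_S(y)=\min\bigl\{1,\ \lambda\max[(1-\zeta)^2,\ 1+\zeta^2-2z_S^Ty]\bigr\}.$$

When $|S|=k$, this is an allowed ramp with $V^*=K$. Sets of size $k-1$ serve only for comparison. Let $\mathbb P_S$ and $\mathbb E_S$ refer to the stopped experiment under $h_S$.

By (10) and $K\ge64$, all of these rates are at most $2(1+\sqrt K)/K<1-2^{-1/2}$ in observed periods. In that range, $\log(1-h)$ is $\sqrt2$-Lipschitz in $h$. If $|I|=k-1$ and $j\notin I$, then $h_{I\cup j}$ and $h_I$ differ by at most $2\lambda/\sqrt k$ times the absolute value of the $j$th coordinate of $y$. Equations (4) and (10) now give

$$\sum_{j\notin I}\mathrm{KL}(\mathbb P_I\,\|\,\mathbb P_{I\cup j})\le\frac{4\lambda^2(K+n)}{\sigma^2k}=\frac{\nu^2}k.\tag{11}$$

*Step 3: Bound the alignment.* Write $x^{(j)}$ for the coordinates of $x$, and let $Q_j=\min\{1,k(x^{(j)})^2\}$. Then $\sum_jQ_j\le k$ and $(x^{(j)})^2\le Q_j\,[1/k+(x^{(j)})^2]$. For $|S|=k$, the Cauchy–Schwarz inequality gives

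$$\bigl(k^{-1/2}\mathbf 1_S^Tx\bigr)^2\le\frac2k\sum_{j\in S}Q_j.\tag{12}$$

For any statistic $0\le Q\le1$ and any two laws, the triangle inequality in $L^2$ gives

$$\sqrt{\mathbb E'Q}\le\sqrt{\mathbb EQ}+\bigl\|\sqrt{d\mathbb P'}-\sqrt{d\mathbb P}\bigr\|_2\le\sqrt{\mathbb EQ}+\sqrt{\mathrm{KL}(\mathbb P\,\|\,\mathbb P')}.$$

The last step is the standard bound on Hellinger distance. Minkowski's inequality and (11) therefore yield

$$\sum_{j\notin I}\mathbb E_{I\cup j}Q_j\le\bigl(\sqrt k+\nu/\sqrt k\bigr)^2\le1+4\nu.$$

Choose $S$ uniformly among sets of size $k$, and then $j$ uniformly in $S$. This is the same as choosing $I$ uniformly among sets of size $k-1$, choosing $j$ uniformly outside $I$, and setting $S=I\cup j$. The expectation of (12), averaged over $S$, is thus at most

$$\frac{2(1+4\nu)}{m-k+1}\le\frac{2+8\nu}{m-\nu}.$$

Finally, $|z_S-k^{-1/2}\mathbf 1_S|\le3\delta$ and $\varepsilon\le4\delta$. By (9), the average share is at most $\frac12+8\delta+(2+8\nu)/(m-\nu)$. Let $\delta\downarrow0$. □

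**Proof of (ii).** Put $\theta=(m/\nu)^{2/3}$ and $\delta=\sqrt2\,\theta$. We may assume that $\delta<1$, since otherwise the claimed bound is negative.

Test each of the $2m$ discounts $\pm\mathbf 1_{\{i\}}$ for $L=\lceil\theta(K+n)/(2m)\rceil$ periods, using the pilot first. The number $N$ of tests after the pilot is at most $\theta K+2m$. Each test earns zero profit and has attrition at most $4/K$. Hence $D_N$ is deterministic and

$$D_N\ge1-4\theta-8m/K.$$

Record $Y_t=e^{X_t}$ for pilot tests and $Y_t=e^{X_t-\sigma^2}$ for later tests. Under $\mathbb P_h$, these variables are independent, with mean $1-h(y_t)$ and variance at most $e^{\sigma^2}-1\le2\sigma^2$.

Let $\hat z_i$ be $K/4$ times the average record at $+\mathbf 1_{\{i\}}$ minus $K/4$ times the average at $-\mathbf 1_{\{i\}}$. By (2), $\hat z$ is unbiased for $z$, and

$$\mathbb E_h|\hat z-z|^2\le\frac{mK^2\sigma^2}{4L}\le\frac{2m^2}{\theta\nu^2}=\delta^2.$$

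Project $\hat z$ onto the unit ball, multiply by $1-\delta$, and use the resulting discount $y$ in all remaining periods. Then $1-|y|^2\ge\delta$ and $|y-z|\le\delta+|\hat z-z|$. By (1),

$$\mathbb E_h[1-R_z(y)]\le\mathbb E_h|y-z|^2/\delta\le4\delta.$$

By Lemma 2, the policy's share is

$$D_N\,\mathbb E_hR_z(y)\ge1-(4+4\sqrt2)\theta-8m/K.$$

Since $4+4\sqrt2<10$, this proves the claim. □

## Appendix 2. Numerical Examples

**Example 1 (Complementary Categories).** Take the profit function in Example 1 of Fox et al. (2009):

$$A=\begin{bmatrix}-1&-0.5\\-0.5&-1\end{bmatrix},\qquad c=\begin{bmatrix}3\\3\end{bmatrix},\qquad\pi_0=-4.$$

Here $p^{\rm myp}=(2,2)$, $M=2$, and $\kappa^2=1/4$. The best guarantee is $\rho\approx0.536$, attained at $\hat p\approx(1.69,1.69)$. On the particular ramp used in their example, $\hat p$ earns 48.96, compared with 45.05 for myopic prices and 57.96 under full information.

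**Example 2 (Knowing Where the Ramp Begins).** Let $q(p)=4-p$, $w=1$, and $p_1=3$, so that $p^{\rm myp}=2.5$. If the ramp may begin as high as cost ($p_0=1$), Proposition 4 gives $\hat p=1.75$ and a guarantee of $3/4$. If it is known to begin at zero ($p_0=0$), then $\hat p=2.25$ and the guarantee is $35/36$.

**Example 3 (Ten Years of Weekly Data).** For illustration, take $m=300$ independent categories, a known store value of $K=500$ weeks, shocks with $\sigma=0.03$, and a free pilot of $n=520$ weeks. Then $\nu\approx4.26$, and Proposition 5(i) shows that no policy guarantees 63% of the optimal profit. Reaching $\nu=m$ would take about five million weeks of data.
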